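# Ordinal Embedding with Sparse Triplet Data: A Provably Benign Landscape in $O(d)$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding asks for the positions of $n$ items in $\mathbb R^d$, given answers to questions of the form "is item $i$ closer to $j$ or to $l$?". Practitioners minimize a nonconvex triplet loss by local search, and it has been an open question why local minima do so little harm. We answer this question for random triplets with noisy answers. For incoherent points, a search dimension $k=O(d)$ and $O(nk^2(k^2+\log n))$ triplets suffice for every second-order critical point of the likelihood to attain the minimax rate $dn/m$, where $m$ is the number of triplets. If the answer probabilities are observed exactly, every such point is the true configuration. No warm start, row-wise regularizer or bound on the condition number is needed. The probit loss needs no penalty at all, and the logistic loss needs at most one scalar penalty on the total variance. We also show that spurious local minima exist when $k=d$. The proof builds on the dual sampling matrix that Sankagiri, Etesami and Grossglauser introduced for comparison-based recommendation.

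## 1 Introduction

People find it hard to put a number on the similarity of two objects, but can readily say which of two objects is closer to a third. Turning such judgments into a Euclidean configuration is called ordinal embedding, or nonmetric multidimensional scaling. A standard method is stochastic triplet embedding [25]. It assigns a vector to each item and minimizes a logistic loss of differences of squared distances. The same loss is used in contrastive learning.

This loss is not convex. In a systematic empirical study, Vankadara et al. [26] asked whether local optima hinder ordinal embedding algorithms, and found evidence that they do not. Theory has not explained this. The known recovery guarantees concern global minimizers, convex relaxations or specially designed queries [9, 10, 11]. In the worst case, even finding a local optimum is hard [27].

We study the question in the standard statistical model of uniformly random triplets with noisy answers [10]. Our starting point is the work of Sankagiri, Etesami and Grossglauser [21], in which a user compares two items. They prove local strong convexity by dominating the nonlinear part of each comparison with a nonnegative *dual sampling matrix* that acts on row norms. A triplet is a comparison in which the user is itself an item. Their argument needs a warm start and a projection that keeps the iterates incoherent. We show that Euclidean geometry makes the projection unnecessary, and that extra dimensions make the warm start unnecessary.

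Our main result (Theorem 4.1) says that, in a dimension proportional to $d$, every second-order critical point recovers the configuration at the optimal rate. Two further results show that some extra dimension is necessary (Proposition 4.2) and that the rate cannot be improved (Proposition 4.3). To our knowledge, this is the first recovery guarantee that covers all local minima of a triplet embedding loss.

## 2 Related Work

### 2.1 On Ordinal Embedding

Jain, Jamieson and Nowak [10] analyze global risk minimizers over Gram matrices with nuclear-norm and entrywise constraints. Their bounds on squared error, refined in [11], decay as $\sqrt{dn\log n/m}$. A rate of order $dn\log n/m$ is known for a convex estimator of general low-rank utility matrices [17]. Ghosh, Chen and Yue [9] give an efficient method that chooses its queries around landmarks. Bower, Jain and Balzano [3] study the landscape of hinge losses for quadratic feasibility, and give necessary conditions for spurious minima. None of these works bounds the error of an arbitrary local minimum.

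### 2.2 On Benign Landscapes

Matrix completion has no spurious local minima once the norm of each row is penalized [6, 7]. Overparameterization removes spurious minima under restricted strong convexity and smoothness [29]. Distance measurements do not satisfy the required isometry with constants independent of $n$ [5].

The closest landscape results concern the squared stress, in which numerical distances are observed. Criscitiello, McRae, Rebjock and Boumal [5] showed that extra dimensions make it benign. The required dimension was then lowered to $2(d+1)$ [4] and to $d+1$ [28]. These three results assume a quadratic loss and exact knowledge of all distances. For sparsely sampled distances there are local guarantees [8, 14].

### 2.3 Our Technical Contributions

The first new ingredient is a lower isometry for sparse triplets that holds for *every* configuration, with no additive error (Lemma 5.1). A distance matrix has zero diagonal, and this ties the nonlinear part of the error to its linear part. The dual sampling matrix then controls the coherent rows.

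The second ingredient handles the flat tails of the loss. At a critical point, a distant item must share triplets with other distant items. The dual sampling matrix turns this into a bound on the total contribution of distant items (Lemma 5.2).

The other ingredients have precedents. Pairing a dual sampling matrix with matrix Bernstein on the linearized model is the method of [21], and spectral bounds on row norms go back to [12]. Clipping and contraction are standard in matrix completion [18]. Averaging second-order conditions over spare dimensions follows [5, 15, 29].

## 3 Model

### 3.1 The Data Generation Process

The true points $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$. They have mean zero and span $\mathbb R^d$. We draw $m$ independent triplets $(i_t,j_t,l_t)$, uniformly among ordered triples of distinct items. For $Z\in\mathbb R^{n\times k}$ with rows $z_i$, the score of a triplet is
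$$s_t(Z)=|z_{i_t}-z_{l_t}|^2-|z_{i_t}-z_{j_t}|^2,\qquad s_t^*=s_t(X).$$
In the *binary* model we observe independent answers $y_t\sim\mathrm{Bernoulli}(g(s_t^*))$. In the *noiseless* model we observe $y_t=g(s_t^*)$.

The link $g:\mathbb R\to(0,1)$ is smooth and increasing, with $g(-s)=1-g(s)$. We assume that its hazard rate $\gamma=g'/(1-g)$ satisfies
$$0<\gamma'\le1\ \text{ on }\mathbb R,\qquad s\gamma'(s)\le\gamma(s)\ \text{ for }s\ge0. \tag{1}$$
We call $g$ *steep* if $\inf_{s\ge0}\gamma'(s)>0$. The logistic link satisfies (1), with $\gamma=g$. The probit link satisfies (1) and is steep, since the Gaussian hazard rate has $0<\gamma'<1$, $\gamma(s)>s$ and $\gamma'(\infty)=1$ [20].

### 3.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for an average over the $n$ items. The unmarked norm is a root mean square. Thus $\|v\|^2=\operatorname{avg}|v_i|^2$ for a list of $n$ numbers or vectors, and $\|F\|=\|F\|_F/n$ for an $n\times n$ matrix. The list $v^I$ agrees with $v$ on $I$ and is zero elsewhere. We write $i\in t$ if item $i$ occurs in triplet $t$. For an $n\times n$ matrix $F$, put
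$$F_t=F_{i_tl_t}-F_{i_tj_t},\qquad \mathcal D(F)=\frac1m\sum_tF_t^2,\qquad \bar{\mathcal D}(F)=\mathbb E F_t^2.$$

### 3.3 The Loss Function

Let $\ell_t(s)=-y_t\log g(s)-(1-y_t)\log(1-g(s))$. Then
$$\ell_t'(s)=(1-y_t)\gamma(s)-y_t\gamma(-s),\qquad 0<\ell_t''\le1.$$
Let $\tau=\tau(Z)=\operatorname{avg}|z_i-\bar z|^2$ be the total variance. The objective is
$$f(Z)=\mathcal L(Z)+\pi(\tau(Z)),\qquad \mathcal L(Z)=\frac1m\sum_t\ell_t(s_t(Z)).$$
Here $\pi$ is any $C^2$ function with $0\le\pi''\le1$ that vanishes on $[0,R]$, for the parameter $R$ defined next. The choice $\pi=0$ is allowed.

We call $Z$ an *$\varepsilon$-second-order point* if $\|\nabla f(Z)\|_F\le\varepsilon/n$ and $\nabla^2f(Z)\succeq-(\varepsilon/n)I$. Every local minimum is such a point with $\varepsilon=0$.

### 3.4 Important Parameters

**Scale.** The number $R$ is an upper bound on $\max_i|x_i|^2$. Hence $|s_t^*|\le4R$. We put $\bar R=\max\{1,R\}$, $\tau^*=\tau(X)$ and $\bar\tau=1+R+\tau$.

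**Incoherence.** With $\Sigma=X^TX/n$, we assume $x_i^T\Sigma^{-1}x_i\le\mu d$ for all $i$. Necessarily $\mu\ge1$. We put $\theta=1+\mu d$.

**Link function bound.** Fix $\xi>0$ such that $g(-4\bar R)\ge\xi$ and $\gamma'\ge\xi$ on $[-4\bar R-1,4\bar R+1]$. For a steep link, we take $\gamma'\ge\xi$ on all of $[-4\bar R-1,\infty)$.

The letters $c,C$ denote positive constants that depend only on $g$ and $\bar R$. They may change from line to line.

### 3.5 Symmetries in the Problem

The objective is invariant under rigid motions, so we take $Z$ centered. Scores also ignore a constant added to all squared distances. We therefore measure error by the mean-zero matrix
$$E_{ij}=|z_i-z_j|^2-|x_i-x_j|^2-2(\tau-\tau^*),$$
which satisfies $E_t=s_t(Z)-s_t^*$.

Let $H=ZZ^T-XX^T$ and $h_i=H_{ii}-(\tau-\tau^*)$. Then $E_{ij}=h_i+h_j-2H_{ij}$, and the three terms are orthogonal. For $k\ge\theta$ we have $\operatorname{rank}H\le2k$ and $\operatorname{rank}E\le3k$. It follows that
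$$\|E\|^2=2\|h\|^2+4\|H\|^2,\qquad |\tau-\tau^*|\le\sqrt k\,\|E\|,\qquad |z_i|^2\le\tau+R+|h_i|. \tag{2}$$
In particular, $E=0$ exactly when $Z$ is congruent to $X$.

## 4 Main Result

**Theorem 4.1.** *There are constants $C_0=C_0(g,\bar R)$ and $R_0=R_0(g)>0$ with the following property. Suppose that:*

- *The search dimension satisfies $C_0\mu d\le k\le n/C_0$.*
- *The number of triplets satisfies $m\ge C_0\,nk^2(k^2+\log n)$.*
- *At least one of the following holds: (a) $g$ is steep; (b) $R\le R_0$; (c) $\pi'(R+2)\ge1$.*

*Then, with probability at least $1-n^{-10}$, every centered $\varepsilon$-second-order point with $0\le\varepsilon\le1/(C_0k)$ has $\tau\le C_0$ and*
$$\frac4{n^2}\|ZZ^T-XX^T\|_F^2\le\|E\|^2\le\begin{cases}C_0\,(kn/m+\varepsilon)&\text{in the binary model,}\\ C_0\,\varepsilon&\text{in the noiseless model.}\end{cases}$$

Cases (a) and (b) include the plain likelihood, with no penalty or constraint. Case (c) covers the logistic loss at every scale. Neither $k$ nor $m$ depends on the condition number of $\Sigma$.

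The theorem also gives a polynomial-time algorithm. In case (c), the sublevel set $\{f\le f(0)\}$ lies in $\{\tau\le R+3\}$. If $\gamma'$ and $\pi''$ are Lipschitz, the Hessian is $\mathrm{poly}(n)$-Lipschitz on $\{\tau\le R+4\}$. Cubic-regularized Newton iterations started at $Z=0$ then reach an $\varepsilon$-second-order point in $\mathrm{poly}(n,1/\varepsilon)$ steps [19].

The next two results show that the theorem fails for $k=d$, and that its rate is optimal when $k=O(d)$.

**Proposition 4.2.** *Fix $d\ge1$ and $g$. There are constants $R,\mu,C'$ and, for infinitely many $n$, a configuration with parameters $R,\mu$ such that the following holds. If $m\ge C'n\log n$, then with probability $1-O(n^{-10})$ the noiseless loss $\mathcal L$ with $k=d$ has a local minimum that is not global.*

**Proposition 4.3.** *Let $n$ be a sufficiently large multiple of $4d$, and let $m\ge d^3n$. In the binary model, every estimator $\hat G$ has $\mathbb E\|\hat G-XX^T\|^2\ge c\,dn/m$ for some $X$ with $R=1$ and $\mu=2$.*

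## 5 Proof Outline

We bound the quantity
$$\Psi=\frac1m\sum_t\big(\ell_t'(s_t^*+E_t)-\ell_t'(s_t^*)\big)E_t$$
from both sides. The four lemmas below assume the first two conditions of Theorem 4.1, with $C_0$ sufficiently large. They hold for all centered $Z$ and all admissible $\pi$ on one event of probability at least $1-n^{-10}$.

**Bounding $\Psi$ from below.** The first lemma makes no assumption on $Z$.

**Lemma 5.1.** *Every $Z\in\mathbb R^{n\times k}$ satisfies $\mathcal D(E)\ge\|E\|^2/1600$. For this lemma, the condition $k\ge C_0\mu d$ can be weakened to $k\ge\theta$.*

The loss may have almost no curvature at large scores, so we must also control the outliers of $Z$.

**Lemma 5.2.** *There is a constant $A=A(g,\bar R)\ge2$ such that, if $\|\nabla f(Z)\|_F\le1/n$, then the set $O=\{i:|z_i|^2>A\bar\tau\}$ satisfies*
$$\frac1n\sum_{i\in O}|z_i|^4\le10^{-7}\|E\|^2.$$

**Lemma 5.3.** *If $\|\nabla f(Z)\|_F\le1/n$, then $\Psi\ge c\|E\|^2/\bar\tau$. If in addition $g$ is steep and $\tau\ge2R+2$, then $\Psi\ge c\|E\|^2$.*

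**Bounding $\Psi$ from above.** At a second-order point, the loss cannot be lowered by moving the missing part of $X$ into a spare coordinate. Let $\eta=C\sqrt{kn/m}$ in the binary model and $\eta=0$ in the noiseless model.

**Lemma 5.4.** *Every $\varepsilon$-second-order point satisfies*
$$\Psi+\pi'(\tau)(\tau-\tau^*)\le\eta\|E\|+2\varepsilon\bar\tau+C\min\Big\{\frac{R\tau}k,\ \sqrt{\frac\theta k}\,\|E\|^2\Big\}.$$

The first term in the minimum is used to show that $\tau$ is bounded. The second is then absorbed by Lemma 5.3. Appendices B and C prove the lemmas, Appendix D proves the theorem, and Appendix E proves the propositions.

## 6 Conclusion

With random noisy triplets, a constant-factor increase in dimension makes every local minimum of the likelihood a rate-optimal estimate.

The result has three limitations. First, the constants deteriorate quickly with $R$, so deterministic answers are not covered. Second, for binary answers we show that all local minima are accurate, but not that they have equal loss. Third, we do not know whether the logistic loss needs the scalar penalty when $R$ is large. Without the penalty, inequality (7) below still covers every second-order point with $\bar\tau\le c\sqrt{k/\theta}$.

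## Appendix A. Helper Lemmas

### A.1 Computing Expectations

For any $F$ and $n\ge5$, we have $\bar{\mathcal D}(F)\le4\,\mathbb EF_{i_tl_t}^2\le5\|F\|^2$. If $F$ is symmetric with mean zero, then also
$$\bar{\mathcal D}(F)\ge\|F\|^2-\frac4n\big(\|F\|^2+\|\operatorname{diag}F\|^2\big). \tag{3}$$
To see this, let $r$ be the vector of row means, so that $\|F\|^2\ge2\|r\|^2$. The average of $(F_{il}-F_{ij})^2$ over $[n]^3$ is $2\|F\|^2-2\|r\|^2\ge\|F\|^2$. Triples with a repeated index contribute at most the subtracted term in (3).

The diagonal of $E$ is the constant $-2(\tau-\tau^*)$. Hence (2) and (3) give $\bar{\mathcal D}(E)\ge\|E\|^2/2$ when $n\ge40k$.

### A.2 Splitting the Error

Let $\tilde X$ have rows $\tilde x_i=(1,\Sigma^{-1/2}x_i)$. Then $|\tilde x_i|^2\le\theta$, and $P=\tilde X\tilde X^T/n$ is an orthogonal projector. For a list $p$ of $n$ vectors in $\mathbb R^{d+1}$, define
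$$L(p)_{ij}=\langle p_i,\tilde x_j\rangle+\langle\tilde x_i,p_j\rangle.$$
We have $\|L(p)\|\le2\|p\|$, and so $\bar{\mathcal D}(L(p))\le20\|p\|^2$.

Given $Z$, let $w_i$ be the rows of $W=(I-P)Z$, and let $p_i$ be the rows of $(I-P/2)E\tilde X/n$. Then $L(p)=PE+EP-PEP$ and $(I-P)E(I-P)=-2WW^T$. Therefore
$$E=L(p)-2WW^T,\qquad\|p\|\le\|E\|,\qquad |w_i|^2\le\sqrt\theta\,|p_i|+\sqrt k\,\|E\|. \tag{4}$$
The last inequality follows from (2) and the diagonal of the first identity, which reads $|w_i|^2=\langle p_i,\tilde x_i\rangle+\tau-\tau^*$.

### A.3 Concentration Results

We use four published inequalities.

- **Matrix Bernstein** [23, Corollary 6.2.1]. Let $Y$ be a symmetric $N\times N$ random matrix with $\|Y\|_{\rm op}\le a$ and $\|\mathbb EY^2\|_{\rm op}\le b$. The mean of $m$ independent copies deviates from $\mathbb EY$ by $u$ or more in operator norm with probability at most $2N\exp(-mu^2/(2b+4au/3))$.
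- **Independent entries** [1]. Let an $n\times n$ matrix have independent centered entries that are sub-Gaussian with parameters $b_{ij}$. Its expected operator norm is at most $C(\sigma+\max b_{ij}\sqrt{\log n})$, where $\sigma^2$ is the largest row or column sum of $(b_{ij}^2)$.
- **Convex concentration** [2, 22]. A convex $a$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $Ca\sqrt u$ with probability at most $e^{-u}$.
- **Empirical processes** [16]. Let $\Omega$ be the largest deviation of an empirical mean from its expectation, over a class of functions with values in $[0,a]$ and variances at most $\sigma^2$. Then $\Omega\le2\mathbb E\Omega+C(\sigma\sqrt{u/m}+au/m)$ with probability at least $1-e^{-u}$.

Our version of the dual sampling matrix of [21] is
$$B=\frac1m\sum_t\ \sum_{i,j\in t,\ i\ne j}e_ie_j^T.$$
Put $\beta=C\sqrt{n\log n/m}$, $M=10^7k$ and $T=12\sqrt k\,M$. Increasing $C_0$ makes both $k\beta$ and $k\eta^2$ as small as we wish. Define
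$$\chi_1(e,y)=\min\{e^2,T^2\},\qquad\chi_2(e,y)=\chi_1(e,y)\big(y\mathbf 1_{e<0}+(1-y)\mathbf 1_{e>0}\big).$$

**Lemma A.1.** *Suppose $\theta\le k\le n/C_0$ and $m\ge C_0nk^2(k^2+\log n)$. With probability at least $1-n^{-10}$, all of the following hold.*

1. *Each item $i$ lies in at most $6m/n$ triplets, and $\sum_{t:\,l_t=i}(1-y_t)\ge\xi m/(2n)$.*
2. *We have $\|B-\mathbb EB\|_{\rm op}\le\beta/n$. Consequently, for every $v\ge0$ and $I\subseteq[n]$,*
$$(v^I)^TBv\le\big(7\sqrt{|I|/n}+\beta\big)\|v^I\|\|v\|,$$
*and the same bound holds with $\mathbb EB$ in place of $B$.*
3. *Every $F$ of rank at most $3k$ satisfies $|\frac1m\sum_t\ell_t'(s_t^*)F_t|\le\eta\|F\|$.*
4. *Every $p$ satisfies $|\mathcal D(L(p))-\bar{\mathcal D}(L(p))|\le\|p\|^2/2$.*
5. *For $\chi\in\{\chi_1,\chi_2\}$ and every $F$ of rank at most $3k$ with $\|F\|\le1$, the mean $\frac1m\sum_t\chi(F_t,y_t)$ is within $\xi/8$ of its expectation.*

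*Proof.* We show that each part fails with probability $O(n^{-12})$.

*Part 1.* The two sums have means $3m/n$ and at least $\xi m/n$. Apply the Chernoff bound and a union bound.

*Part 2.* Each summand of $B$ has norm $2$. Its expected square is entrywise nonnegative with row sums $12/n$. Matrix Bernstein gives the first claim. The entries of $\mathbb EB$ lie in $[0,7/n^2]$, and $\operatorname{avg}v^I_i\le\sqrt{|I|/n}\,\|v^I\|$. This gives the second claim.

*Part 3.* Let $\zeta_t$ be bounded by $C$, and independent and centered given the triplets. The variables $\ell_t'(s_t^*)$ have these properties, and they vanish in the noiseless model. Put $N=\sum_t\zeta_te_{i_t}(e_{l_t}-e_{j_t})^T$.

Let $u=m/(n\log n)$. A given pair occurs at least $u$ times as $(i_t,l_t)$ with probability at most $(2e\log n/n)^u\le n^{-14}$. Condition on the triplets, and assume that no pair does so and that the degree bound of Part 1 holds.

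The matrix $\sum_t\zeta_te_{i_t}e_{l_t}^T$ then has independent sub-Gaussian entries, with $\sigma^2\le Cm/n$ and $\max b_{ij}^2\le Cu$. Its norm is a convex $\sqrt u$-Lipschitz function of $(\zeta_t)$. The second and third inequalities above bound this norm by $C\sqrt{m/n}$. The same holds with $j_t$ in place of $l_t$. Hence
$$\Big|\frac1m\sum_t\zeta_tF_t\Big|\le\frac{\|N\|_{\rm op}}m\sqrt{3k}\;n\|F\|\le C\sqrt{\frac{kn}m}\,\|F\|.$$

*Part 4.* With respect to the norm $\|p\|$, the nonnegative quadratic form $L(p)_t^2$ has norm at most $6\theta n$. Its mean has norm at most $20$. Apply matrix Bernstein with $a=6\theta n$ and $b=120\theta n$.

*Part 5.* Both functions vanish at $e=0$ and are $2T$-Lipschitz in $e$. Apply symmetrization and contraction [13], and then the argument of Part 3 with Rademacher signs $\zeta_t$. On its exceptional event, use $\|N\|_{\rm op}\le2m$. The expected supremum is at most
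$$CT\sqrt k\big(\sqrt{n/m}+n^{-11}\big)\le Ck^2\big(\sqrt{n/m}+n^{-11}\big).$$
The functions are bounded by $T^2\le Ck^3$, and their variances are at most $T^2\bar{\mathcal D}(F)\le5T^2$. Since $m\ge C_0nk^4$ and $m\ge C_0k^3\log n$, the fourth inequality above completes the proof. ∎

From now on we work on this event.

## Appendix B. A Lower Bound on $\Psi$

### B.1 Proof of Lemma 5.1

Assume $E\ne0$. Rescale $E$, $p$ and $WW^T$ in (4) so that $\|E\|=1$. Let
$$v_i=1+|p_i|,\qquad I=\{i:|p_i|>M\}.$$
Then $\|v\|\le2$, $|I|/n\le M^{-2}$ and $|w_i|^2\le\sqrt k\,v_i$.

Consider a triplet that meets $I$, and let $\Pi_t$ be the product of its two largest values of $v$. The largest value belongs to an item of $I$. Every item $i\in t\setminus I$ therefore has $|p_i|\le\sqrt{\Pi_t}$. Any two distinct items of $t$ have $|\langle w_i,w_j\rangle|\le\sqrt{k\Pi_t}$. By (4), $|E_t-L(p^I)_t|\le8\sqrt{k\Pi_t}$. Lemma A.1(2) now gives
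$$\frac1m\sum_{t\text{ meets }I}\big(E_t-L(p^I)_t\big)^2\le64k\,(v^I)^TBv\le256k\Big(\frac7M+\beta\Big)\le\frac1{40^2}. \tag{5}$$
The same bound holds for the expectation over a fresh triplet. Note also that $L(p^I)_t=0$ when $t$ avoids $I$.

*Case 1: $\|p^I\|\ge1/20$.* Let $\Lambda=\operatorname{avg}p_i^I\tilde x_i^T$. Then
$$\|L(p^I)\|^2=2\|p^I\|^2+2\operatorname{tr}(\Lambda^2),\qquad\|\Lambda\|_F\le\sqrt k\,\|p^I\|/M.$$
The mean entry of $L(p^I)$ is at most $2\|p^I\|/M$ in absolute value. Its diagonal has norm at most $2\sqrt k\,\|p^I\|$. Subtract the mean, which does not change $\bar{\mathcal D}$, and apply (3). Since $n\ge C_0k$, we get $\bar{\mathcal D}(L(p^I))\ge\frac32\|p^I\|^2$.

By Lemma A.1(4), $\mathcal D(L(p^I))\ge\|p^I\|^2$. The triangle inequality over the triplets that meet $I$, together with (5), gives $\sqrt{\mathcal D(E)}\ge1/20-1/40=1/40$.

*Case 2: $\|p^I\|<1/20$.* Now $\bar{\mathcal D}(L(p^I))\le1/20$. By (5), triplets that meet $I$ contribute at most $(20^{-1/2}+1/40)^2<1/4$ to $\bar{\mathcal D}(E)$, which is at least $1/2$. All other triplets have $|E_t|\le T$, by (4). Hence $\mathbb E\chi_1(E_t,y_t)\ge1/4$, and Lemma A.1(5) gives $\mathcal D(E)\ge1/8$. ∎

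### B.2 Proof of Lemma 5.2

Write $a_i=|z_i|$. We first show that there are constants $a_0,K$ such that
$$a_i\ge a_0\quad\Longrightarrow\quad a_i^3\le Kn\sum_jB_{ij}a_j^3. \tag{6}$$
Fix $i$, and put $a=a_i$ and $\Gamma=\gamma(a^2/2)$. For $t\ni i$, let $b_t$ be the larger norm of the other two points, and let $\dot s_t=\langle\nabla_{z_i}s_t,z_i\rangle$. The penalty contributes $2\pi'(\tau)a^2/n\ge0$ to $\langle\nabla_{z_i}f,z_i\rangle$. Therefore
$$\frac nm\sum_{t\ni i}\ell_t'(s_t)\dot s_t\le a.$$

Suppose first that $i=l_t$ and $b_t\le a/8$. Then $s_t\ge a^2/2$ and $a^2\le\dot s_t\le3a^2$. The summand is at least $a^2[(1-y_t)\Gamma-3\gamma(-a^2/2)]$. By symmetry, if $i=j_t$ and $b_t\le a/8$, the summand is at least $-3a^2\gamma(-a^2/2)$.

In the remaining cases, either $i=i_t$ or $b_t>a/8$. Then $|\dot s_t|\le18ab_t$ and $|s_t|\le4(a^2+b_t^2)$. By (1), $\gamma(s)/s$ is nonincreasing for $s>0$, so
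$$|\ell_t'(s_t)|\le\gamma(|s_t|)\le8(1+b_t^2/a^2)\,\Gamma.$$
Moreover, $1-y_t\le8b_t/a$ whenever $b_t>a/8$. Summing these bounds and using Lemma A.1(1), we obtain
$$\frac1{a\Gamma}+\frac{18\gamma(-a^2/2)}\Gamma\ \ge\ \frac\xi2-152\,\frac nm\sum_{t\ni i}\Big(\frac{b_t}a+\frac{b_t^3}{a^3}\Big).$$
We have $\Gamma\ge\gamma(0)>0$. Also $\gamma(-\infty)=0$, because $\gamma$ is monotone and integrable on $(-\infty,0]$. So the left side is at most $\xi/4$ for $a\ge a_0$. The sum has at most $6m/n$ terms, and Hölder's inequality gives $\frac nm\sum_{t\ni i}b_t^3\ge a^3/K$. This proves (6).

Now let $v_i=a_i^3\mathbf 1\{a_i^2>2\bar\tau\}$. The row sums of $nB$ are at most $12$. For $A$ large, (6) therefore gives
$$v_i\le12K(2\bar\tau)^{3/2}+Kn(Bv)_i\le v_i/2+Kn(Bv)_i\qquad(i\in O).$$
By Markov's inequality, $|O|/n\le1/A$. We may assume $\beta\le A^{-1/2}$. Multiply by $v_i$, sum over $O$, and use Lemma A.1(2):
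$$\|v^O\|^2\le2K(v^O)^TBv\le16KA^{-1/2}\|v^O\|\|v\|.$$
For $A$ large, it follows that $\|v^O\|\le32KA^{-1/2}\|v-v^O\|$. Hence
$$\frac1n\sum_{i\in O}a_i^4\le\frac{\|v^O\|^2}{A\bar\tau}\le\frac{(32K)^2}A\cdot\frac1n\sum_{i:\ 2\bar\tau<a_i^2\le A\bar\tau}a_i^4.$$
By (2), $a_i^2\le2|h_i|$ in the last sum. The right side is thus at most $2(32K)^2\|E\|^2/A$. Choosing $A$ large completes the proof. ∎

### B.3 Proof of Lemma 5.3

We have $|E_t|\le4R+4\max_{i\in t}|z_i|^2$. If $t$ meets $O$, then $E_t^2\le64\sum_{i\in t\cap O}|z_i|^4$. By Lemmas 5.2 and A.1(1), such triplets contribute at most $\|E\|^2/3200$ to each of $\mathcal D(E)$ and $\bar{\mathcal D}(E)$. All other triplets have $|E_t|\le8A\bar\tau$.

The function $\ell_t$ is convex, with $\ell_t''\ge\xi$ within distance one of $s_t^*$. So the $t$-th term of $\Psi$ is at least $\xi\min\{E_t^2,|E_t|\}$. Keeping only the triplets that avoid $O$ and applying Lemma 5.1, we get
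$$\Psi\ge\frac{\xi}{8A\bar\tau}\cdot\frac{\|E\|^2}{3200}.$$

Now let $g$ be steep and $\tau\ge2R+2$. Then $\tau-\tau^*\ge\bar\tau/3$, so (2) gives $\bar\tau\le3\sqrt k\,\|E\|$. Put $F=E/\|E\|$. Triplets that avoid $O$ have $|F_t|\le24A\sqrt k\le T$. Hence $\mathbb E\chi_1(F_t,y_t)\ge1/4$. Since $\xi\le g(s_t^*)\le1-\xi$, this gives $\mathbb E\chi_2(F_t,y_t)\ge\xi/4$.

By steepness, the $t$-th term of $\Psi$ is at least $\xi(1-y_t)E_t^2$ when $E_t>0$, and at least $\xi y_tE_t^2$ when $E_t<0$. In both cases it is at least $\xi\|E\|^2\chi_2(F_t,y_t)$. Lemma A.1(5) yields $\Psi\ge\xi^2\|E\|^2/8$. ∎

## Appendix C. An Upper Bound on $\Psi$

This appendix proves Lemma 5.4. Let $J=I-\mathbf 1\mathbf 1^T/n$, and define
$$A_t=(e_{i_t}-e_{l_t})(e_{i_t}-e_{l_t})^T-(e_{i_t}-e_{j_t})(e_{i_t}-e_{j_t})^T,\qquad S=\frac1m\sum_t\ell_t'(s_t)A_t+\frac{\pi'(\tau)}nJ.$$
Then $s_t(Z)=\langle A_t,ZZ^T\rangle$ and $\nabla f=2SZ$. Since $\ell_t''\le1$ and $\pi''\le1$,
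$$\nabla^2f[V,V]\le2\langle S,VV^T\rangle+\frac4m\sum_t\langle A_t,VZ^T\rangle^2+\frac4{n^2}\langle V,Z\rangle^2.$$

### C.1 Averaging over Directions

Take $Q\in\mathbb R^{k\times d}$ with $\|Q\|_{\rm op}\le1$. Take $Q'\in\mathbb R^{k\times k'}$ with orthonormal columns and $k'\ge k/2$. Put $U=X-ZQ$ and $Z'=ZQ'$, with rows $u_i$ and $z_i'$.

Apply the second-order condition to $V=uq^T$, and sum over all columns $u$ of $U$ and $q$ of $Q'$. Since $\operatorname{avg}|u_i|^2\le2\bar\tau$, this gives
$$-\langle S,UU^T\rangle\le\frac4k\,\mathcal K+\varepsilon\bar\tau,\qquad\mathcal K=\frac1m\sum_t\|U^TA_tZ'\|_F^2+\frac{\|U^TZ'\|_F^2}{n^2}.$$
Expanding $UU^T$ shows that
$$\langle S,H\rangle=-\langle S,UU^T\rangle+\langle SZ,\ Z+ZQQ^T-2XQ^T\rangle.$$
By the gradient condition, the last term is at most $\varepsilon\bar\tau$. On the other hand, Lemma A.1(3) gives
$$\langle S,H\rangle\ge\Psi+\pi'(\tau)(\tau-\tau^*)-\eta\|E\|.$$
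It remains to bound $\mathcal K$ for two choices of $(Q,Q')$. In both we use
$$\mathcal K\le\frac{64}m\sum_t\max_{i\in t}|u_i|^2\max_{i\in t}|z_i'|^2+\operatorname{avg}|u_i|^2\cdot\operatorname{avg}|z_i'|^2.$$
The choice $Q=0$, $Q'=I$ gives $\mathcal K\le CR\tau$, by Lemma A.1(1). This is the first bound in the lemma.

### C.2 The Aligned Choice

Take a singular value decomposition $Z^TX=O_1\Lambda O_2^T$ with $O_1\in\mathbb R^{k\times d}$. Let $Q=O_1O_2^T$, and let the columns of $Q'$ be an orthonormal basis of the complement of its range. Then $X^TZ'=0$, so $Z'=WQ'$ and $|z_i'|\le|w_i|$.

We claim that $\|UU^T\|\le\|E\|$, following [6, Lemma 6]. Put $Z_1=ZQ$ and $Y=X+Z_1$. The matrix $Z_1^TX$ is symmetric positive semidefinite. Hence $U^TY$ is symmetric and $Y^TY\succeq U^TU$. Since $XX^T-Z_1Z_1^T=(UY^T+YU^T)/2$,
$$2\|XX^T-Z_1Z_1^T\|_F^2=\langle U^TU,Y^TY\rangle+\|U^TY\|_F^2\ge\|UU^T\|_F^2.$$
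Further, $H=(Z_1Z_1^T-XX^T)+Z'Z'^T$, and the two summands have nonnegative inner product. So $\|UU^T\|\le\sqrt2\,\|H\|\le\|E\|$, as claimed.

Since $U$ has rank at most $d$, the claim gives $\operatorname{avg}|u_i|^2\le\sqrt d\,\|E\|$. Next, $(I-P)U=-WQ$, and so $|u_i|^2\le2(PUU^TP)_{ii}+2|w_i|^2$. Each row of $P$ has squared length at most $\theta/n$. By Cauchy–Schwarz,
$$\operatorname{avg}(PUU^TP)_{ii}^2\le\theta\|UU^T\|^2\le\theta\|E\|^2.$$
By (4), $\operatorname{avg}|w_i|^4\le4k\|E\|^2$. Together these give $\operatorname{avg}|u_i|^4\le Ck\|E\|^2$.

Finally, insert $|z_i'|^2\le\sqrt k\,\|E\|+\sqrt\theta\,|p_i|$ into the bound on $\mathcal K$. Cauchy–Schwarz and Lemma A.1(1) give
$$\mathcal K\le C\sqrt k\,\|E\|\operatorname{avg}|u_i|^2+C\sqrt\theta\,\|p\|\big(\operatorname{avg}|u_i|^4\big)^{1/2}\le C\sqrt{k\theta}\,\|E\|^2.$$
This is the second bound in the lemma. ∎

## Appendix D. Proof of Main Result

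Let $Z$ be an $\varepsilon$-second-order point. The constants $c,C$ below do not depend on $C_0$. We have $\pi'(\tau)(\tau-\tau^*)\ge0$, because $\pi'\ge0$, $\pi'$ vanishes on $[0,R]$, and $\tau^*\le R$.

**Step 1: bounded variance implies accuracy.** Lemmas 5.3 and 5.4 give
$$\frac c{\bar\tau}\|E\|^2\le\eta\|E\|+2\varepsilon\bar\tau+C\sqrt{\theta/k}\,\|E\|^2.$$
Therefore, for every link and every admissible penalty,
$$\bar\tau\le c\sqrt{k/\theta}\quad\Longrightarrow\quad\|E\|^2\le C\bar\tau^2(\eta^2+\varepsilon). \tag{7}$$
Since $k/\theta\ge C_0/2$, it suffices to prove that $\bar\tau\le C$.

**Step 2: the variance is bounded.** Suppose $\tau\ge2R+2$, as otherwise we are done. Then $\tau-\tau^*\ge\bar\tau/3$, and (2) gives $\|E\|^2\ge\bar\tau^2/(9k)$. Lemma 5.4 gives
$$\Psi+\pi'(\tau)\bar\tau/3\le\eta\|E\|+2\varepsilon\bar\tau+CR\bar\tau/k. \tag{8}$$

In case (a), Lemma 5.3 gives $\Psi\ge c\|E\|^2$. Hence
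$$\bar\tau^2\le9k\|E\|^2\le C\big(k\eta^2+(k\varepsilon+R)\bar\tau\big).$$
Since $k\eta^2\le1$ and $k\varepsilon\le1$, we get $\bar\tau\le C$.

In cases (b) and (c), use $\Psi\ge c\|E\|^2/\bar\tau$ and $\eta\|E\|\le c\|E\|^2/(2\bar\tau)+C\eta^2\bar\tau$. Multiplying (8) by $k/\bar\tau$ gives
$$c/18+k\pi'(\tau)/3\le C(k\eta^2+k\varepsilon+R).$$
For $R\le1$, the constants depend only on $g$. The inequality is therefore impossible in case (b), once $R_0$ is small and $C_0$ is large. In case (c) we have $\pi'(\tau)\ge1$, and the inequality is impossible because $k\ge C_0$. This proves Theorem 4.1. ∎

**Existence of minimizers.** In cases (a) and (b), the plain loss $\mathcal L$ attains its infimum, so the theorem is not vacuous. For any $\rho\ge\max\{C_0,R\}$, choose an unbounded penalty that vanishes on $[0,\rho]$. The penalized objective has a global minimizer, and the theorem places it in $\{\tau\le C_0\}$. Thus the minimum of $\mathcal L$ over $\{\tau\le\rho\}$ is attained in $\{\tau\le C_0\}$, for every such $\rho$.

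## Appendix E. Proofs of the Propositions

### E.1 Proof of Proposition 4.2

In this proof, constants may also depend on $d$, and we do not center the full configuration. Let $n$ be large, with $n-1$ divisible by $2^d$. Place the first $n-1$ points in equal numbers on $\{\pm1\}^{d-1}\times\{\pm\delta\}$, and call this configuration $X'$. Let $x_n=e_d$. We choose $\delta>0$ small in terms of $d$ and $g$, and then $C'$ large. The parameters $R$ and $\mu$ are bounded independently of $n$.

Consider the compact set of configurations $(X'+\Delta,z)$ with
$$\mathbf 1^T\Delta=0,\qquad X'^T\Delta\text{ symmetric},\qquad\|\Delta\|_F\le\delta,\qquad|z+e_d|\le1/2.$$
On this set, $cE_t^2\le\ell_t(s_t)-\ell_t(s_t^*)\le E_t^2/2$. Write $\mathcal L-\mathcal L(X)=f_0+f_1$, where $f_1$ collects the triplets containing item $n$. We show that a minimizer over the set satisfies both norm constraints strictly.

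*The constraint on $\Delta$.* With high probability, at least $m/2$ triplets avoid item $n$. They are uniform on the other items, so Lemma 5.1 applies to $X'$ after padding with a zero column. Since $X'^T\Delta$ is symmetric,
$$\|X'\Delta^T+\Delta X'^T\|_F^2\ge2(n-1)\delta^2\|\Delta\|_F^2.$$
The term $\Delta\Delta^T$ is negligible for large $n$, and hence $f_0\ge c\delta^2\|\Delta\|_F^2/n$. By Lemma A.1(2),
$$|f_1(\Delta,z)-f_1(0,z)|\le C\sum_jB_{nj}|\Delta_j|\le C(\beta+n^{-1/2})\|\Delta\|_F/n.$$
So if $\|\Delta\|_F=\delta$, replacing $\Delta$ by $0$ strictly lowers the loss.

*The constraint on $z$.* Consider a triplet with $l_t=n$. Let $v\in\{\pm1\}^{d-1}\times\{0\}$ be the point $x_{i_t}$ with its last coordinate set to zero. Then
$$E_t=|z|^2-1-2\langle v,z\rangle+O(\delta).$$
The main term vanishes for every $v$ only at $z=\pm e_d$. By compactness, when $|z+e_d|=1/2$ it has absolute value at least $c$ for some $v$. By the Chernoff bound, each $v$ occurs in at least $cm/n$ such triplets. Thus $f_1\ge c/n$ on this part of the boundary, for small $\delta$. At $(\Delta,z)=(0,-e_d)$, we have $f_0=0$ and $f_1\le C\delta^2/n$, which is smaller.

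By the polar decomposition, any configuration near the minimizer can be brought into the set by a small rigid motion. The minimizer is therefore a local minimum of $\mathcal L$.

It is not congruent to $X$. Indeed, $X'^T(X'+\Delta)$ is symmetric positive definite, so a congruence would have to be the identity, whereas $z\ne e_d$. Lemma 5.1, applied to all $n$ points after padding with zero columns, shows that its loss exceeds $\mathcal L(X)$. ∎

### E.2 Proof of Proposition 4.3

Place $n/2$ points in equal numbers on $\pm e_1,\dots,\pm e_d$. Place the others at $\pm\alpha\omega_i$ for $1\le i\le n/4$, where $\omega_i\in\{\pm1\}^d$. Take $\alpha^2=c_1dn/m$ with $c_1\le1$, so that $\alpha d\le1$. Each such configuration is centered, lies in the unit ball and has $\Sigma\succeq I/(2d)$. Hence $R=1$ and $\mu=2$ are valid.

The Varshamov–Gilbert bound [24] supplies $2^{dn/32}$ sign patterns at pairwise Hamming distance at least $dn/32$. Consider any two of them. The entries pairing the first half of the points with the second give $\|H\|^2\ge\alpha^2/8$. Also $h=0$, so
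$$\|E\|^2=4\|H\|^2\le C(\alpha^2+\alpha^4d^2)\le C\alpha^2.$$
Since $\ell_t''\le1$, the Kullback–Leibler divergence between the two data distributions is at most $m\bar{\mathcal D}(E)/2\le Cc_1dn$. For small $c_1$, Fano's inequality [24] gives a minimax squared error of at least $c\alpha^2$. ∎
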